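# THE HIDDEN FUSION PENALTY OF THE SYMMETRIC UNIMODAL LIKELIHOOD IN NEARLY HOMOGENEOUS MIXTURE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The first question of a subgroup analysis is whether the subgroups differ at all. We determine how maximum likelihood answers it in a mixture regression with an unknown symmetric unimodal error density. We assume that the covariates are bounded, and that the mixing proportions are known or parametric, bounded away from zero, and linearly independent of each other and of the covariates. The true error density is smooth and positive with tails $O(|s|^{-p})$, $p>3$, and the true group effects lie within $O(n^{-1/3})$ of one another.

We prove that the profile log-likelihood ratio, divided by $n^{1/3}$, converges up to a constant to the usual quadratic minus a deterministic penalty on the differences between the effects. The penalty has a cusp of exponent $1/2$, so the unpenalized estimator is a thresholding rule with a sharp threshold of order $n^{-1/3}$. Below the threshold, maximization over uniformly bounded densities gives estimated effects that differ by $O_p(n^{-1+\eta})$ for every $\eta>0$. Maximization over densities that are flat on a shrinking interval around the mode gives effects that are exactly equal, and a likelihood ratio statistic that is exactly zero, with probability tending to one. Above the threshold the statistic grows like $n^{1/3}$. With known proportions, all of this occurs at a point where the efficient information is nonsingular.

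**Key words and phrases:** Grenander estimator, likelihood ratio test, mixture model, profile likelihood, subgroup analysis, superefficiency.

## 1 Introduction

Mixture regression is a standard way to look for latent subgroups, such as patients who respond differently to a treatment. Let $(y_i,x_i)$, $i=1,\dots,n$, be independent copies of $(y,x)\in\mathbb R\times\mathbb R^d$. With $k\ge2$ subgroups, the conditional density of the response is modelled as

$$g_{\theta,f}(y\mid x)=\sum_{j=1}^k\delta_j(x;\zeta)\,f(y-\beta^Tx-\alpha_j),\qquad \theta=(\beta,\alpha,\zeta).\tag{1}$$

Here the $\alpha_j$ are the group effects and the $\delta_j$ are the mixing proportions. To avoid a parametric error law, one may assume only that $f$ is symmetric and unimodal and maximize the likelihood over $(\theta,f)$. For known proportions this estimator was proposed in the manuscript that we cite as SMR (2018). That work gives an isotonic representation of the density estimate and asserts that the Euclidean part is asymptotically normal and efficient. We study whether the estimator can tell that the effects differ.

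For location mixtures of an unknown symmetric density, identifiability and distance-based estimation go back to Bordes et al. (2006) and Hunter et al. (2007); see also Butucea and Vandekerkhove (2014). Balabdaoui and Doss (2018) maximize a log-concave likelihood after plugging in estimates of the shifts. Shen and He (2015) test for subgroups under logistic proportions and normal errors. Joint maximization under a shape constraint is much less understood. Laha (2021) conjectures efficiency in the symmetric log-concave location model, and Balabdaoui and Groeneboom (2020) discuss the rate problem for the monotone single index model.

Classical theory suggests a simple answer. Suppose the proportions are known and vary with $x$. When all effects are equal, the score for $(\beta,\alpha)$ is odd in the error and the scores for $f$ are even. The efficient information is therefore the parametric one, and under Condition 2 below it is nonsingular. Least squares on $(x,\delta(x))$ estimates the effects at rate $n^{-1/2}$. The theory of Murphy and van der Vaart (2000) would lead one to expect a normal estimator and a chi-squared likelihood ratio.

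Both expectations are wrong. We show that the profile likelihood contains a concave penalty that pulls the effects together, and that this penalty erases every difference below a sharp threshold of order $n^{-1/3}$.

The mechanism is overfitting, as in Neyman and Scott (1948). The fitted density is a step function, and it gains about $n^{1/3}$ in log-likelihood by placing its jumps to suit the noise. Separating the effects by $\Delta$ blurs each jump over a distance $\Delta$. This forfeits about $(n\Delta)^{1/2}$ of the gain, whereas the classical reward for fitting a true difference $\Delta$ is about $n\Delta^2$.

Ma and Huang (2017) fuse subgroups by adding a concave penalty deliberately. Such penalties produce exact zeros (Knight and Fu, 2000) and the behavior of Hodges' estimator (Leeb and Pötscher, 2008). Here nothing is added to the likelihood. The effect also differs from the self-regularization of Gaussian mixture likelihoods (Polyanskiy and Wu, 2020; Han et al., 2026), where the kernel is known and the mixing distribution is estimated. We know of no earlier result of the present kind for a semiparametric profile likelihood.

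Section 2 defines the estimators. Section 3 constructs the penalty and states the results. Section 4 specializes them to two groups, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 The method

Let $\mathcal U$ be the set of upper semicontinuous densities that are even and nonincreasing on $[0,\infty)$. The likelihood is unbounded over $\mathcal U$, because a residual can be placed at the mode. We consider two standard remedies:

$$\mathcal F^B=\{f\in\mathcal U:f\le B\},\qquad \mathcal F_\kappa=\{f\in\mathcal U:f\text{ is constant on }[-r,r]\},\quad r=n^{-\kappa}.$$

Here $B<\infty$ and $1/6\le\kappa<1/3$ are fixed. The first class corresponds to Condition 4 of SMR (2018). The second uses the modal interval of Wegman (1970). Unless we say otherwise, $\mathcal F$ is either class.

Write

$$l_n(\theta,f)=\sum_{i=1}^n\log g_{\theta,f}(y_i\mid x_i),\qquad pl_n(\theta)=\max_{f\in\mathcal F}l_n(\theta,f).$$

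For $a\in\mathbb R^k$ let $\rho(a)=\max_ja_j-\min_ja_j$, and let $\Theta_0=\{\theta\in\Theta:\rho(\alpha)=0\}$. The estimator $\hat\theta_n=(\hat\beta,\hat\alpha,\hat\zeta)$ is any maximizer of $pl_n$ over $\Theta$. The likelihood ratio statistic for the absence of subgroups is

$$T_n=2\{\max_\Theta pl_n-\max_{\Theta_0}pl_n\}.$$

### 2.1 The weighted Grenander representation

Fix $\theta$ and let $\hat f$ maximize $l_n(\theta,\cdot)$. Put

$$e_{ij}=y_i-\beta^Tx_i-\alpha_j,\quad \delta_{ij}=\delta_j(x_i;\zeta),\quad \hat g_i=\sum_j\delta_{ij}\hat f(e_{ij}),\quad \gamma_{ij}=\delta_{ij}\hat f(e_{ij})/\hat g_i .$$

Let $\mathcal C$ be the cone generated by $\mathcal F_\kappa$. Part (iii) below is the representation of SMR (2018), adapted to $\mathcal F_\kappa$.

**Lemma 1.** *Assume Condition 1 below.*

*(i) The maximum over $f$ is attained, and $|pl_n(\theta)-pl_n(\theta')|\le Cn^2|\theta-\theta'|$.*

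*(ii) For $\mathcal F_\kappa$, the density $\hat f$ maximizes $l_n(\theta,f)-n\int f+n$ over $\mathcal C$. Moreover,*

$$D(s):=\sum_{i,j}\delta_{ij}1\{|e_{ij}|\le s\}/\hat g_i-2ns\le0\qquad(s\ge r),$$

*with equality at the positive jump points of $\hat f$.*

*(iii) For $\mathcal F_\kappa$, the density $\hat f$ is, on $(0,\infty)$, the left derivative of the least concave majorant of*

$$H(s)=\frac1{2n}\sum_{i,j}\gamma_{ij}1\{|e_{ij}|\vee r\le s\}.$$

## 3 Theoretical results

Put $\varepsilon=n^{-1/3}$. The following conditions are assumed from now on.

**Condition 1.** The covariate $x$ is bounded. The set $\Theta$ is the product of a compact box for $(\beta,\alpha)$ and a compact Euclidean set for $\zeta$. The $\delta_j(x;\zeta)$ sum to one, are at least $\delta_*>0$, and are Lipschitz in $\zeta$ uniformly in $x$.

**Condition 2.** For every $\zeta$, the vector $(x^T,\delta(x;\zeta)^T)^T$ has a nonsingular second moment matrix.

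**Condition 3.** The true density $f_0\in\mathcal U$ is positive and twice continuously differentiable, with $f_0(0)<B$. For some $p>3$, $f_0(s)\le C(1+|s|)^{-p}$. For every $\eta>0$, $|\dot f_0|+|\ddot f_0|\le C_\eta f_0^{1-\eta}$.

**Condition 4.** The true parameter is $\theta_n=(\beta_0,\alpha_*\mathbf 1+\varepsilon b_n,\zeta_0)$, where $b_n\to b\in\mathbb R^k$ and $(\beta_0,\alpha_*\mathbf 1)$ is interior to the box.

Known proportions correspond to a single value of $\zeta$. For $k=2$, Condition 2 holds if $x$ has a density and the proportions are logistic with nonzero slope. Condition 3 covers the normal and logistic laws and Student's law with more than two degrees of freedom. Condition 4 includes exact homogeneity and all alternatives of order $n^{-1/2}$, which have $b=0$.

The penalty comes from a Gaussian isotonic problem. For $a\in\mathbb R^k$ and $v\in L_2(\mathbb R)$, let

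$$Q_a(v)=E\int\Big\{\sum_j\delta_j(x;\zeta)\,v(h-a_j)\Big\}^2dh .$$

Let $G_a$ be the centred linear Gaussian process with variance $Q_a$. Let $\mathcal V_L$ consist of the functions $v$ that vanish outside $[0,L]$ and for which $v(h)-h$ is nonincreasing on $\mathbb R$. Define

$$F(L,a)=E\sup_{v\in\mathcal V_L}\{G_a(v)-Q_a(v)/2\},\qquad \phi_\zeta(a)=\lim_{L\to\infty}F(L,a)/L .$$

With $\lambda=(2\dot f_0^2/f_0)^{1/3}$, the penalty is

$$\pi_\zeta(a)=\int_0^\infty\lambda(t)\{\phi(0)-\phi_\zeta(\lambda(t)a)\}\,dt .\tag{2}$$

The constant $\phi(0)=\phi_\zeta(0)$ does not depend on $\zeta$.

**Proposition 1.** *The limit $\phi_\zeta(a)$ exists. The function $\pi_\zeta(a)$ is bounded, jointly continuous and even in $a$, and it depends on $a$ only through the differences $a_j-a_l$. It vanishes if $\rho(a)=0$ and is positive otherwise. Uniformly in $\zeta$,*

$$\pi_\zeta(a)=\rho(a)^{1/2+o(1)}\qquad\text{as }\rho(a)\downarrow0 .$$

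We use local coordinates $\theta=(\beta_0+\varepsilon u,\alpha_*\mathbf 1+\varepsilon a,\zeta)$. Let $\mathcal N_n$ be the set on which all coordinates of $u$ and $a$ are at most $\log^2n$ in absolute value. With $\mathcal I=\int\dot f_0^2/f_0$, put

$$\Psi_b(u,a,\zeta)=\frac{\mathcal I}2E\{u^Tx+a^T\delta(x;\zeta)-b^T\delta(x;\zeta_0)\}^2+\pi_\zeta(a).$$

**Theorem 1.** *Under Conditions 1–4 there is $c>0$ such that*

$$\sup_{\theta\in\mathcal N_n}\Big|\frac{pl_n(\theta)-l_n(\theta_n,f_0)}{n^{1/3}}-\phi(0)\int_0^\infty\lambda+\Psi_{b_n}(u,a,\zeta)\Big|=O_p(n^{-c}).$$

**Lemma 2.** *With probability tending to one, all maximizers of $pl_n$ over $\Theta$ and over $\Theta_0$ lie in $\mathcal N_n$.*

Let $w_{a,\zeta}$ be the residual of $a^T\delta(x;\zeta)$ after $L_2$ projection on $(1,x)$. Inner products and norms of these residuals are taken under the law of $x$. By Condition 2, $\|w_{a,\zeta}\|\asymp\rho(a)$ uniformly in $\zeta$. Define

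$$\|b\|_*=\sup_{\zeta,\ \rho(a)>0}\ \frac{\mathcal I\langle w_{a,\zeta},w_{b,\zeta_0}\rangle}{\mathcal I\|w_{a,\zeta}\|^2/2+\pi_\zeta(a)} .$$

The cusp makes the denominator at least a constant times $\rho(a)$. Hence $\|\cdot\|_*$ is a finite seminorm. It vanishes only when $\rho(b)=0$, and its unit sphere is the threshold.

**Theorem 2.** *Under Conditions 1–4, the distance from the local coordinates of $\hat\theta_n$ to the set of minimizers of $\Psi_b$ tends to zero in probability. Also,*

$$n^{-1/3}T_n\to\sup_{a,\zeta}\big\{2\mathcal I\langle w_{a,\zeta},w_{b,\zeta_0}\rangle-\mathcal I\|w_{a,\zeta}\|^2-2\pi_\zeta(a)\big\}\quad\text{in probability}.$$

*This limit is positive if and only if $\|b\|_*>1$. In that case $\rho(\hat\alpha)\ge cn^{-1/3}$ with probability tending to one, for some $c>0$.*

Below the threshold we need to control the likelihood at all smaller scales. Let $\bar\theta$ be $\theta$ with every $\alpha_j$ replaced by the midrange of $\alpha$.

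**Lemma 3.** *Let $\mathcal F=\mathcal F_\kappa$ and $c,\eta>0$. With probability tending to one, every $\theta\in\mathcal N_n$ with $0<\rho(\alpha)\le n^{-1/3-c}$ satisfies $pl_n(\bar\theta)>pl_n(\theta)$. If in addition $\rho(\alpha)\ge1/n$, the difference is at least $n^{-\eta}\{n\rho(\alpha)\}^{1/2}$.*

**Theorem 3.** *Assume Conditions 1–4 and $\|b\|_*<1$.*

*(i) For $\mathcal F_\kappa$, $\ P(\hat\alpha_1=\dots=\hat\alpha_k\text{ and }T_n=0)\to1$.*

*(ii) For $\mathcal F^B$, $\ \rho(\hat\alpha)=O_p(n^{-1+\eta})$ and $T_n=O_p(n^\eta)$ for every $\eta>0$.*

## 4 Two groups with known proportions

Take $k=2$ with known proportions, and let the true difference $\alpha_2-\alpha_1$ be $bn^{-1/3}$ for a scalar $b$. Write $\pi(a)$ for the penalty at $(0,a)$. The efficient information for the difference is $\mathcal I_*=\mathcal I\|w_{(0,1)}\|^2$. By Theorem 2, $n^{1/3}(\hat\alpha_2-\hat\alpha_1)$ approaches the set of minimizers of

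$$a\mapsto \mathcal I_*(a-b)^2/2+\pi(a).$$

The threshold is

$$b_*=\min_{a>0}\Big\{\frac a2+\frac{\pi(a)}{\mathcal I_*a}\Big\}\in(0,\infty).$$

A nonzero minimizer satisfies $\pi(a)/|a|\le\mathcal I_*|b|$. It therefore stays away from zero as $|b|\downarrow b_*$, and the estimate jumps at the threshold.

At $b=0$ the estimator is superefficient, so the normal limit asserted in SMR (2018) does not hold at this regular point. For $0<|b|<b_*$ its error is the whole true difference, of order $n^{-1/3}$. In that range the Wald test based on $\mathcal I_*$ has power tending to zero for both classes. For $\mathcal F_\kappa$, so does every test that rejects only when $T_n>0$. The least squares $t$-test has power tending to one against the same alternatives.

## 5 Discussion

A homogeneous fit by this method is weak evidence of homogeneity. The likelihood prefers such a fit against differences that are larger, by a factor of order $n^{1/6}$, than those that can be detected. Estimating the proportions can move the threshold, but under Conditions 1–4 it does not remove it.

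Three questions remain. We have not proved exact equality for $\mathcal F^B$. The obstacle is the spike at the mode, also seen in the simulations of SMR (2018), and exact equality may fail there. Condition 2 excludes constant proportions, for which the information is singular. Finally, our results do not cover well separated effects, or the case in which only some of them coincide.

## A Appendix

### A.1 Proof of Lemma 1

Lowering $f$ between consecutive values of $|e_{ij}|$ (of $|e_{ij}|\vee r$ for $\mathcal F_\kappa$) does not change the likelihood, and missing mass can be added back. So the maximization reduces to a compact finite-dimensional set of step functions, and the maximum is attained.

If $|\theta-\theta'|=t$, the residuals and the logarithms of the proportions differ by at most $Ct$. The density $f((|s|-Ct)_+)/\{1+2Ctf(0)\}$ belongs to $\mathcal F$, and $f(0)\le Cn$. Using this density at $\theta'$ proves (i).

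Optimizing over scalar multiples gives the first claim of (ii). The derivative of the criterion in the direction $1_{[-s,s]}$ is $D(s)$. This direction is feasible for $s\ge r$, and its negative is feasible at a jump point.

Jensen's inequality gives

$$l_n(\theta,f)-l_n(\theta,\hat f)\ge\sum_{i,j}\gamma_{ij}\log\{f(e_{ij})/\hat f(e_{ij})\}.$$

So $\hat f$ solves the weighted Grenander problem for the points $|e_{ij}|\vee r$. Its solution is the one in (iii) (Robertson et al., 1988, Section 7.2). ∎

### A.2 Proof of Proposition 1

All constants are uniform in $\zeta$, which we suppress. We have $Q_a(v)=\langle v,Mv\rangle$, where

$$Mv=\sum_{j,l}E(\delta_j\delta_l)\,v(\cdot+a_j-a_l).$$

This is an average of translations. Its Fourier symbol is $m(\omega)=E|\sum_j\delta_je^{i\omega a_j}|^2$. Conditions 1 and 2 give, for some $m_*>0$,

$$m_*\le m(\omega)\le1,\qquad 1-m(\omega)\ge2\delta_*^2\{1-\cos\omega\rho(a)\}.\tag{A.1}$$

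We shall twice use the following *clipping* operation. Suppose $dv\le\sigma\,dh$ and $|v|\le K$ on $[0,L]$. Replace $v(h)$ by the median of $\sigma(h-L)$, $v(h)$ and $\sigma h$ on $[0,L]$, and by zero elsewhere. The result satisfies $dv\le\sigma\,dh$ on $\mathbb R$ and is no larger in absolute value. It agrees with $v$ on $[K/\sigma,L-K/\sigma]$.

**Step 1: the problem on a circle.** On a circle of length $L$, let $M_\tau=M+\tau(1-M)$ for $0\le\tau\le1$. With $W$ a white noise, put $G(v)=\int M_\tau^{1/2}v\,dW$. Maximize $G(v)-\langle v,M_\tau v\rangle/2$ subject to $dv\le dh$.

Modulo constants the feasible set is compact, with variation at most $2L$. So there is a unique maximizer $\hat v$. Let $S$ be the maximum and $F^\circ_\tau(L)=ES$.

The problem is invariant in law under rotations and under $v\mapsto-v(-\cdot)$. Hence $\hat v$ is stationary with mean zero. Adding $w\in L_2$ to the noise changes $M_\tau^{1/2}\hat v$ by at most $\|w\|$, by the two variational inequalities. Gaussian concentration and (A.1) then show that the integrals of $\hat v$ over unit intervals are sub-Gaussian. Moreover,

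$$\int_h^{h+1}\hat v-1\le\hat v(h)\le\int_{h-1}^h\hat v+1 .$$

Thus the supremum and variation of $\hat v$ on a unit interval have sub-Gaussian tails, uniformly in $L\ge2$, $a$ and $\tau$.

**Step 2: existence of the limit.** Let $A=\rho(a)+2$ and $F_1(L)=F(L-A,a)$ for $L\ge A$. Functions whose supports are $A$ apart are $Q_a$-orthogonal. Hence $F_1$ is superadditive and $F_1\le F_0^\circ$.

On the circle of length $2L$, clip $\hat v$ on $[0,L-A]$ and on $[L,2L-A]$. Put $K=\|\hat v\|_\infty$ and $\Xi=\sup_{|I|\le1}|G(1_I)|$, where $I$ ranges over intervals. The criterion changes by at most $C(K+A)^3+C(K+A)^2\Xi$. Every fixed moment norm of $K$ and of $\Xi$ is $O(\log^{1/2}L)$. Therefore

$$F_1(2L)\le F_0^\circ(2L)\le2F_1(L)+C(A+\log L)^3 .$$

Superadditivity and iteration along $2^jL$ show that $\phi(a)$ exists, that $F_0^\circ(L)/L\to\phi(a)$, and that

$$0\le L\phi(a)-F(L-A,a)\le C(A+\log L)^3 .\tag{A.2}$$

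**Step 3: continuity.** Realize $G_a(v)=\sum_j\int v(h-a_j)\,dW_j(h)$, where $(W_j)$ is a Brownian motion with covariance $E\delta\delta^T$. Then $F(L,a)$ is continuous in $(a,\zeta)$. By (A.2), so is $\phi$.

Let $t=|a-a'|\le1/2$, and insert the maximizer on the circle for $a$ into the criterion for $a'$. By integration by parts, Step 1 and the Brownian modulus of continuity, the linear term changes in expectation by at most $CL\{t\log(1/t)\}^{1/2}$. Since $E\|\hat v(\cdot+t)-\hat v\|^2\le CLt$, the quadratic term changes by at most $CLt^{1/2}$. Thus

$$|\phi(a)-\phi(a')|\le C\{t\log(1/t)\}^{1/2}.\tag{A.3}$$

**Step 4: blurring lowers the maximum.** Put $\mathcal L(v)=G(v)-\langle M_\tau\hat v,v\rangle$. The function $E|\sum_j\delta_jz_j|^2$ is bounded below on $|z_1|=\dots=|z_k|=1$. So, by the Wiener–Lévy theorem, $M_\tau^{\pm1/2}$ are convolutions with finite measures that depend smoothly on $\tau$. The envelope theorem gives

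$$\partial_\tau F_\tau^\circ(L)=\tfrac12E\,\mathcal L\big((1-M)M_\tau^{-1}\hat v\big).$$

Let $(\varphi_i)$ be the real Fourier basis, with frequencies $\omega_i$. Put $z_i=\int\varphi_i\,dW$ and $V_i=\langle M_\tau^{1/2}\hat v,\varphi_i\rangle$. We claim that

$$s_i:=E\{\langle\hat v,\varphi_i\rangle\mathcal L(\varphi_i)\}=E(z_iV_i)-EV_i^2\ge0 .$$

The proof combines Stein's identity with the Poincaré inequality; compare Meyer and Woodroofe (2000) and Bellec and Zhang (2021). For $N\ge i$, the function $S_N=E(S\mid z_1,\dots,z_N)$ is convex with a 1-Lipschitz gradient, and $\partial_iS_N=E(V_i\mid z_1,\dots,z_N)$. Its Hessian lies between zero and the identity, so

$$\operatorname{var}(\partial_iS_N)\le E|\nabla\partial_iS_N|^2\le E\,\partial_i^2S_N=E(z_iV_i).$$

Letting $N\to\infty$ and using $EV_i=0$ proves the claim.

By Fejér summation, $\sum_is_i=E\mathcal L(\hat v)<\infty$. Likewise $E\mathcal L(\mu*\hat v)=\sum_i\hat\mu(\omega_i)s_i$ for every finite symmetric measure $\mu$. So (A.1) gives

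$$\partial_\tau F^\circ_\tau(L)\ge\delta_*^2\,\Gamma(\rho(a))\ge0,\qquad \Gamma(t)=\sum_is_i(1-\cos\omega_it).\tag{A.4}$$

The case $\tau=1$ is the problem with $a=0$. Hence $0\le\phi(a)\le\phi(0)$.

**Step 5: the cusp.** Constants are unconstrained, so $\mathcal L(1)=0$, and $U(h)=\mathcal L(1_{(0,h]})$ is continuous and periodic. Put $R=\max U-U$.

For feasible $v$, the measure $\nu_v=dh-dv$ is an arbitrary positive measure of mass $L$, and $\mathcal L(v)=\int U\,d\nu_v-\int U\,dh$. Since $\hat v$ maximizes $\mathcal L$, the measure $\nu=\nu_{\hat v}$ is carried by $\{R=0\}$. It follows that

$$\Gamma(t)=\tfrac12E\int\{R(h+t)+R(h-t)\}\,\nu(dh).$$

Let $\rho=\rho(a)$ be small, $N=\lceil3\log_2(1/\rho)\rceil$, and $I_l(h)=(h+(l-1)\rho,h+l\rho]$. By Step 1 there is a constant $T$ such that $\sup_{[-1,T+2]}|\hat v|\le T/4$ with probability at least $3/4$. On that event $\nu(0,T]\ge T/2$.

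For fixed $h$, the vector $(G(1_{I_l(h)}))_{l\le N}$ has covariance at least $m_*\rho$ times the identity. For a small constant $c$, it therefore lies in $[-3c\sqrt\rho,3c\sqrt\rho]^N$ with probability at most $2^{-N}$. Take a union bound over a grid of mesh $\rho^2$ and use the modulus of continuity. With probability at least $3/4$,

$$\max_{l\le N}|G(1_{I_l(h)})|\ge2c\sqrt\rho\qquad\text{for all }h\in[0,T].$$

On both events the drift over each $I_l(h)$ is at most $T\rho/4$. So $R$ has an increment of size at least $c\sqrt\rho$ over one of these intervals. If $R(h)=0$, this gives $\max_{l\le N}R(h+l\rho)\ge c\sqrt\rho$.

By stationarity, $\sum_{l\le N}\Gamma(l\rho)\ge c'L\sqrt\rho$ for large $L$. Since $s_i\ge0$, we also have $\Gamma(l\rho)\le l^2\Gamma(\rho)$. Now (A.4) yields, for small $\rho$,

$$\phi(0)-\phi(a)\ge c''\rho^{1/2}/\log^3(1/\rho).\tag{A.5}$$

The function $\lambda$ is continuous, bounded and integrable. It vanishes at zero but not identically, so it takes all small positive values. The proposition now follows from (2), (A.3), (A.5), the bounds $0\le\phi\le\phi(0)$, and the formula for $M$. ∎

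### A.3 Two bounds on the fitted density

Translate $y$ so that $\beta_0=0$ and $\alpha_*=0$. Then $|y_i-e_{ij}|\le C\varepsilon\log^2n$ on $\mathcal N_n$.

Following Erdős et al. (2013), write $U\prec V$, or $U=O_\prec(V)$, if $P(|U|>n^\eta V)\le n^{-C}$ for all $\eta,C>0$ and all large $n$, uniformly in $\theta\in\mathcal N_n$. A bound with a variable point, interval or function is meant to hold for all its values simultaneously. We use four facts.

* **Nets.** By Lemma 1(i) and a net of mesh $n^{-3}$, such bounds on profile likelihoods hold simultaneously over $\mathcal N_n$, up to $O(1/n)$.
* **Poissonization.** It suffices to prove such a bound for a Poisson$(n)$ sample size. Conditioning on the size being $n$ multiplies probabilities by $O(n^{1/2})$.
* **Counting.** Fix a bounded nonnegative weight $\omega(y,x)$, and let $\mu(I)$ be the mean of $\sum_i\omega(y_i,x_i)1\{e_{ij}\in I\}$. Over all intervals $I$, this sum is $\mu(I)+O_\prec(\mu(I)^{1/2}+1)$. This is Bernstein's inequality on a grid of quantiles.
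* **Smoothness.** On any set $\{f_0\ge n^{-C}\}$ we have $|\dot f_0|+|\ddot f_0|\prec f_0$. Taking $C$ large makes the probability that some $y_i$ falls outside this set smaller than any given power of $1/n$.

Fix $q<1$ with $q(1-1/p)>2/3$. Put $\bar f=f_0\vee n^{-q}$ and $\ell=(n\bar f)^{-1/3}$.

**Lemma A.1.** *For $\mathcal F_\kappa$, $\ |\hat f-f_0|\prec\bar f\ell=\varepsilon\bar f^{2/3}$ on $\mathbb R$.*

*Proof.* Put $h=n^c\ell$, where $c>0$ is so small that $h$ is uniformly bounded by a negative power of $n$, and $h=o(r)$ on $[0,1]$. Over distances $O(h)$, both $\bar f$ and $h$ vary by a factor $1+o(1)$.

Let $H^0$ be $H$ with $\delta_{ij}$ in place of $\gamma_{ij}$. We show by induction on $m\ge0$ that

$$|H-H^0|\prec\varepsilon\bar f\,(n^{-cm}+h)+1/n\qquad\text{on }[r,\infty).\tag{A.6}$$

Both sets of weights sum to one over $j$. So observation $i$ contributes to $(H-H^0)(s)$ only if its $|e_{ij}|$ lie on both sides of $s$. There are $O_\prec(n\varepsilon(f_0+\varepsilon\bar f)+1)$ such observations, which proves the case $m=0$.

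Assume (A.6) for some $m$. Call an interval admissible if it is $[0,v]$ with $r\le v\le3r$, or if it lies in $[r,\infty)$ and has length between $h/2$ and $3h$. Apply the counting bound to $H^0$, and use $n\bar f\ell^3=1$ and $r^2\le\varepsilon$. The chord slope of $H$ over an admissible interval then differs from the values of $f_0$ there by at most

$$E_m=n^\eta\bar f\,(n^{-c(m+1)}+h).$$

For small $\eta$, both functions $f_0\pm E_m$ are nonincreasing on $[0,\infty)$. By Lemma 1(iii), for $s>0$,

$$\hat f(s)=\inf_{u\in\{0\}\cup[r,s)}\ \sup_{v\ge s\vee r}\frac{H(v)-H(u)}{v-u}.$$

For an upper bound take $u=s-h(s)$, or $u=0$ if $s<2r$. For a lower bound take $v=(s\vee r)+h(s)$. Every resulting interval splits into admissible ones, so $|\hat f-f_0|\le CE_m$.

The contributing observations thus have $|\gamma_{ij}-\delta_{ij}|\le C\min(1,E_m/f_0)$. Multiplying by their number gives (A.6) for $m+1$. Take $m>1/c$ and recall that $c$ is arbitrarily small. ∎

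**Lemma A.2.** *The profile likelihoods for $\mathcal F^B$ and $\mathcal F_\kappa$ differ by $O_\prec(r/\varepsilon)$.*

*Proof.* Let $\hat f$ be the maximizer over $\mathcal F_\kappa$. By Lemma A.1 it lies in $\mathcal F^B$, which gives one inequality.

For the other, write $f\in\mathcal F^B$ as $\int1_{[-s,s]}\,\nu(ds)$ and put $t_i=g_{\theta,f}(y_i\mid x_i)/\hat g_i$. By Lemma 1(ii),

$$l_n(\theta,f)-l_n(\theta,\hat f)\le\int_{[0,r)}D\,d\nu-\sum_i(t_i-1-\log t_i).\tag{A.7}$$

On $[-5r,5r]$ we have $\hat f=f_0(0)+O_\prec(\varepsilon)$. Counting gives $D(s)\prec1+(nsr/\varepsilon)^{1/2}$ for $s\le r$. Put $w(s)=f(s)-f(r)$ and $W=\sup_{n^{\eta-1}\le s\le r}(ns)^{1/2}w(s)$. A dyadic decomposition bounds the integral in (A.7) by $O_\prec((n^\eta+W)(r/\varepsilon)^{1/2})$.

Consider $s\in[n^{\eta-1},r]$. If $w(s)\le n^\eta\varepsilon$, then $nsw(s)^2\le n^{2\eta}r/\varepsilon$. Otherwise there are two cases.

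* If $f(2r)\le f_0(0)-\delta_*w(s)/2$, all observations with $3r\le|y_i|\le4r$ have $t_i\le1-cw(s)$.
* If not, all observations with $|e_{i1}|\le s$ have $g_{\theta,f}\ge f(2r)+\delta_*w(s)$, and so $t_i\ge1+cw(s)$.

In either case there are at least $cns$ such observations. Hence the sum in (A.7) is at least $c(W^2-n^{2\eta}r/\varepsilon)$. Maximizing over $W$ completes the proof, since $\eta$ is arbitrary. ∎

### A.4 Proof of Theorem 1

By Lemma A.2 we may take $\mathcal F=\mathcal F_\kappa$. We fix $\theta$ and prove the expansion with error $O_\prec(n^{-c})$. The division into blocks is in the spirit of Groeneboom et al. (1999).

**Step 1: the parametric part.** Put $z=y-\beta^Tx$ and $g_f(z,x)=\sum_j\delta_j(x;\zeta)f(z-\alpha_j)$. Write $g_0=g_{f_0}$, and let $g^*$ be the true conditional density of $z$. With $\mu(x)=u^Tx+a^T\delta(x;\zeta)-b_n^T\delta(x;\zeta_0)$, Taylor's formula gives

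$$g_0/g^*=1-\varepsilon\mu(x)\dot f_0(z)/f_0(z)+O_\prec(\varepsilon^2)\qquad\text{on }\{f_0\ge n^{-C}\}.\tag{A.8}$$

Expand the logarithm to second order, use $E(g_0/g^*)=1$, and apply Bernstein's inequality after truncation at a large $C$. This yields

$$l_n(\theta,f_0)-l_n(\theta_n,f_0)=-\tfrac12n^{1/3}\mathcal I\,E\mu(x)^2+O_\prec(n^{1/6}).$$

For $S\subset\mathbb R$, define

$$\Lambda_S(f)=\sum_{i:z_i\in S}\log\frac{g_f}{g_0}(z_i,x_i)-nE\int_S(g_f-g_0)(z,x)\,dz .$$

By Lemma 1(ii), it remains to prove that for some $c'>0$

$$\sup_{f\in\mathcal C}\Lambda_{\mathbb R}(f)=n^{1/3}\int_0^\infty\lambda(t)\,\phi_\zeta(\lambda(t)a)\,dt+O_\prec(n^{1/3-c'}).\tag{A.9}$$

**Step 2: a crude bound.** Call $f$ *regular* if $f-f_0$ has supremum and variation $O_\prec(\bar f\ell)$ on every interval of length $\ell$. By Lemma A.1 and monotonicity, $\hat f$ is regular. For regular $f$ and intervals $I\subset\{f_0\ge n^{-q}\}$ of length at most $\ell$,

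$$\Lambda_I(f)\prec1.\tag{A.10}$$

Indeed, $I$ contains $O_\prec(nf_0\ell)$ observations, and $g_f/g_0-1\prec\ell$. Linearizing the logarithm therefore costs $O_\prec(nf_0\ell^3)=O_\prec(1)$. By counting and integration by parts, the centred linear term is $O_\prec(\ell(nf_0\ell)^{1/2})=O_\prec(1)$. By (A.8), the centring is $O_\prec(nf_0\ell^2\varepsilon)=O_\prec(1)$.

Fix a small $c>0$ and choose $R$ with $f_0(R)=n^{-c}$, so that $R\le Cn^{c/3}$. Since $p>3$, the function $f_0^{1/3-\eta}$ is integrable for small $\eta$. By (A.10), the regions $\{|z|\le2n^{-c}\}$ and $\{n^{-q}\le f_0\le2n^{-c}\}$ thus contribute $O_\prec(n^{1/3-c'})$ to $\Lambda(\hat f)$.

The region $\{f_0<n^{-q}\}$ has mass $O(n^{-q(1-1/p)})$, and each logarithm in it is at most $O_\prec(1)$. By the choice of $q$, its contribution is also at most $O_\prec(n^{1/3-c'})$.

**Step 3: blocks.** Fill $[n^{-c},R]$ with blocks $[t,t+\varepsilon L]$, where $L=n^{3c}$, separated by gaps of length $3\varepsilon\log^2n$. On a block write

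$$f(t+\varepsilon h)=f_0(t+\varepsilon h)+\varepsilon\{f_0(t)/2\}^{1/2}v(h).\tag{A.11}$$

Put $\sigma_t^\pm=(\lambda(t)^{3/2}\pm n^{-c})_+$. For monotonicity of $f$, the condition $dv\le\sigma_t^+dh$ is necessary and $dv\le\sigma_t^-dh$ is sufficient.

Let $\mathcal V_t^\pm$ be the set of functions supported in $[0,L]$ with $dv\le\sigma_t^\pm dh$ on $\mathbb R$. They have supremum and variation $O(L)$. For such $v$, let $\Lambda^t(v)$ be $\Lambda_{\mathbb R}$ at the even function given by (A.11) on this block and by $f_0$ elsewhere. Because of the gaps, perturbations in different blocks contribute additively.

For a lower bound, combine arbitrary $v_t\in\mathcal V_t^-$ and flatten $f_0$ on $[-r,r]$. The result lies in $\mathcal C$. By (A.10), the flattening costs $O_\prec(r/\varepsilon)$.

For an upper bound, note that $\hat f$ gives $v\prec1$ on each block. Clip each $v$ with slope $\sigma_t^+\ge n^{-c}$. This preserves regularity and changes $v$ only within $O_\prec(n^c)$ of the ends. By (A.10), the cost is $O_\prec(n^c)$ per block, hence $O_\prec(n^{1/3-c})$ in all. Therefore

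$$\sum_t\sup_{\mathcal V_t^-}\Lambda^t-O_\prec(n^{1/3-c'})\le\sup_{\mathcal C}\Lambda_{\mathbb R}\le\sum_t\sup_{\mathcal V_t^+}\Lambda^t+O_\prec(n^{1/3-c'}).\tag{A.12}$$

**Step 4: one block.** The constants in exponents $O(c)$ are absolute. A block involves $O_\prec(n^{2/3+O(c)})$ observations, and $|g_f/g_0-1|\le n^{-1/3+O(c)}$ there. Expand the logarithm in $\Lambda^t(v)$. The following three statements hold uniformly in $v\in\mathcal V_t^\pm$, with error $O_\prec(n^{-1/3+O(c)})$.

* The cubic remainder vanishes.
* The quadratic term is $-Q_a(v)/2$. By counting and integration by parts, the neighborhoods of $t$ and $-t$ give $-Q_a(v)/4$ and $-Q_{-a}(v)/4$, and these are equal.
* The mean of the linear term vanishes. By (A.8), the contributions from $t$ and $-t$ cancel, because $\dot f_0/f_0$ is odd.

The centred linear term is

$$G_{n,t}(v)=\sum_\pm\sum_j\int v(h\mp a_j)\,dW^\pm_{n,j}(h).$$

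Here $W_n^\pm$ is the centred process with jumps $\varepsilon\{f_0(t)/2\}^{1/2}\delta(x_i;\zeta)/g_0(z_i,x_i)$ at the points $h=(\pm z_i-t)/\varepsilon$.

Under Poissonization these processes have independent increments, and different signs and blocks are independent. Per unit length, their covariance is $E\delta\delta^T/2+O(n^{-1/3+O(c)})$. The expected sum of the cubed jump sizes is at most $n^{-1/3+O(c)}$.

We use Yurinskii's coupling (Pollard, 2002, Chapter 10). It implies that a sum of independent centred vectors in $\mathbb R^k$, whose third absolute moments total $\beta_3$, can be coupled with a normal vector of the same covariance at expected distance at most $C_k\beta_3^{1/3}$.

Apply this on cells of length $n^{-1/18}$. The errors sum to at most $n^{-1/18+O(c)}$, and the oscillations within cells are $O_\prec(n^{-1/36})$. So the $W_n^\pm$ can be coupled with independent Brownian motions of covariance $E\delta\delta^T/2$, at expected uniform distance at most $n^{-1/36+O(c)}$.

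Put $S_t^\pm=\sup_{\mathcal V_t^\pm}(G_{n,t}-Q_a/2)$ and $\lambda_t^\pm=(\sigma_t^\pm)^{2/3}$. The variable $S^\pm_t$ is an $O(L)$-Lipschitz function of the two processes in the uniform norm. The substitution $v(h)=(\lambda^\pm_t)^{1/2}\tilde v(\lambda^\pm_th)$, together with (A.2), gives for small $c$

$$ES_t^\pm=F(\lambda_t^\pm L,\lambda_t^\pm a)+o(1)=L\lambda_t^\pm\phi_\zeta(\lambda_t^\pm a)+O(\log^6n).$$

**Step 5: summation.** For each sign the $S_t^\pm$ are independent, and each of their moment norms is at most a constant times $n^{O(c)}$. Rosenthal's inequality gives $\sum_t(S_t^\pm-ES_t^\pm)\prec n^{1/6+O(c)}$.

By (A.3), both Riemann sums $\sum_t\varepsilon L\lambda_t^\pm\phi_\zeta(\lambda_t^\pm a)$ are within $O(n^{-c'})$ of the integral in (A.9), after decreasing $c'$ if necessary. With (A.12), this proves (A.9). ∎

### A.5 Proofs of Lemma 2 and Theorem 2

With probability tending to one, $\max_i|y_i|\le n$. We may then restrict to densities supported in $[-2n,2n]$ without changing $pl_n$.

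Split $[0,2n]$ into $[0,1/n]$ and $O(\log n)$ dyadic intervals. On each such interval $I$, the function $f^{1/2}$ is monotone and at most $C|I|^{-1/2}$. Monotone maps from $[0,1]$ to $[0,1]$ have $L_2$ bracketing entropy $O(1/t)$ at accuracy $t$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Mixing contracts the Hellinger distance. We discretize $\theta$ at mesh $n^{-4}$, dilating and eroding $f$ as in A.1. It follows that the model has Hellinger bracketing entropy $\mathcal H(t)\le Ct^{-1}\log^2n$ for $1/n\le t\le1$.

Theorem 1 of Wong and Shen (1995) provides universal constants $c_i>0$ with the following property. Suppose

$$\int_{e^2/2^8}^{\sqrt2e}\mathcal H^{1/2}(t/c_3)\,dt\le c_4n^{1/2}e^2 .$$

Then, with probability at least $1-4\exp(-c_2ne^2)$, every density of the model at Hellinger distance at least $e$ from the truth has log-likelihood ratio below $-c_1ne^2$.

The condition holds for $e=\varepsilon\log n$. By Theorem 1, both maxima in Lemma 2 are at least $l_n(\theta_n,f_0)-O_p(n^{1/3})$. So all maximizing laws are within $C\varepsilon\log n$, in total variation, of the law $P_*$ under which $y\sim f_0$ is independent of $x$. Lemma 2 will follow from

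$$\|P_{\theta,f}-P_*\|_{TV}\ge c(|\beta|+|\alpha|).\tag{A.13}$$

To prove (A.13), let $\chi$ be the identity truncated at $\pm T$, and put $\bar\chi(t)=\int\chi(s+t)f_0(s)\,ds$. This function is odd. For large $T$, its derivative is as close to one as we wish on any given bounded set.

Let $V$ be the residual of $x$ after projection on the $\delta_j(x;\zeta)$. The bounded statistic $V\chi(y-\beta^Tx)$ has mean zero under $P_{\theta,f}$. Under $P_*$ its mean is $-EV\bar\chi(\beta^Tx)$. By Condition 2, this has norm at least $c|\beta|$ when $T$ is large.

Next choose $V_j$ in the span of the $\delta_l$ with $EV_j\delta_l=1\{j=l\}$, so that $EV_j=1$. By symmetry of $f$, the statistic $V_j\chi(y-\beta^Tx-\alpha_j)$ has mean zero under $P_{\theta,f}$. Under $P_*$ its mean is $-\bar\chi(\alpha_j)+O(|\beta|)$. This proves (A.13) and Lemma 2.

For Theorem 2, Condition 2 gives $\Psi_{b_n}\ge c(|u|^2+|a|^2)-C$. Also $\Psi_{b_n}\to\Psi_b$ uniformly on compact sets, and $\Psi_b$ is continuous. Theorem 1 and Lemma 2 therefore give convergence of the maximizers and of both maxima.

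Minimizing $\Psi_b$ over $u$ and over a common shift of $a$ leaves

$$\mathcal I\|w_{a,\zeta}-w_{b,\zeta_0}\|^2/2+\pi_\zeta(a).\tag{A.14}$$

Comparison with $a=0$ gives the limit of $n^{-1/3}T_n$ and the criterion for its positivity. If $\|b\|_*>1$, the compact set of minimizers does not meet $\{\rho(a)=0\}$. This gives the last assertion. ∎

### A.6 Proof of Lemma 3

Let $\Delta=\rho(\alpha)$ and $m=n\Delta$, and let $Z_i$ be the residuals at $\bar\theta$. Then $e_{ij}=Z_i-t_j$, where $\min_jt_j=-\Delta/2$ and $\max_jt_j=\Delta/2$.

**Case 1: $m\le c_0:=\min\{1,\delta_*/(7f_0(0))\}$.** By Lemma 1(iii), with probability tending to one, every $\theta\in\mathcal N_n$ satisfies

$$\hat f(0)\le\sup_{s\ge r}\frac{\#\{i:|y_i|\le2s\}}{2ns}\le3f_0(0).$$

Let $\tau>0$ be a jump point of $\hat f$. If some $|e_{ij}|$ lay in $(\tau,\tau+\Delta]$, we would have $D(\tau+\Delta)\ge\delta_*/\hat f(0)-2m>0$, contrary to Lemma 1(ii). So each observation has either all or none of its residuals in $[-\tau,\tau]$. It has all of them there exactly when $|Z_i|\le\tau-\Delta/2$.

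Move every jump from $\tau$ to $\max(r,\tau-\Delta/2)$. The new function belongs to $\mathcal C$ and is at least $\hat g_i$ at each $Z_i$. Its mass is strictly less than one, since the last jump point exceeds $r$. Normalizing it gives $pl_n(\bar\theta)>pl_n(\theta)$.

**Case 2: $c_0/2\le m\le2n^{2/3-c}$.** By the net argument we may fix $\theta$. We may also assume $c\le1/10$ and $\eta\le c/100$. It suffices to prove a gain of $n^{-3\eta}\sqrt m$ outside an event of probability $n^{-C}$, for every $C$.

Call a quantity *negligible* if it is $O_\prec(n^{-c/8}\sqrt m)$. Put $K=n^{c/4}$ and $\Delta'=K\Delta$. Then $\Delta'\le\varepsilon$, and $\varepsilon Km$ is negligible. Choose $R$ with $f_0(R)=\varepsilon$.

We perturb the data by drawing artificial group labels. The homogeneous likelihood barely changes. On the perturbed data, however, the homogeneous model can reproduce the fit at $\theta$ and then improve on it.

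Draw independent labels $J_i$ with conditional probabilities $\delta_{ij}$ given the data, and put $\tilde Z_i=Z_i-t_{J_i}$. Divide $\mathbb R$ into cells of length $\Delta'$ with an independent uniform offset. If the cell of $Z_i$ lies in $[-R-4\Delta',R+4\Delta']$, call observation $i$ *moved*, and let $Z_i'$ be the point of that cell congruent to $\tilde Z_i$ modulo $\Delta'$. Otherwise put $Z_i'=Z_i$.

*Step 1: the homogeneous likelihood barely changes.* Let $\mathcal B=\{f\in\mathcal C:|f-f_0|\le n^\eta\bar f\ell\}$ and

$$S(z)=\sup_{f\in\mathcal B}\Big\{\sum_i\log f(z_i)-n\int f+n\Big\}.$$

Then $S(Z)\le pl_n(\bar\theta)$. We claim that $S(Z')-S(Z)$ is negligible.

Condition on the covariates, the offset, the cells of the moved observations and the values of the others. On the moved range, $\log f$ has variation $O(\log n)$ for $f\in\mathcal B$. Its oscillation on a cell is $O_\prec(n^\eta\varepsilon f_0^{-1/3})$, and a cell contains $O_\prec(Kmf_0+1)$ observations. Hence

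$$V:=\sup_{f\in\mathcal B}\sum_{i\text{ moved}}\big(\operatorname{osc}_{\text{cell of }Z_i}\log f\big)^2\prec n^\eta(\varepsilon Km+\varepsilon^{2/3}).\tag{A.15}$$

Talagrand's convex distance inequality (Talagrand, 1995, Theorem 4.1.1) implies the following. A supremum of sums of functions of independent variables, with squared oscillations summing to at most $V$, deviates from its median by more than $t$ with probability at most $4\exp\{-t^2/(4V)\}$. This applies to $S(Z)$.

The conditional density of a moved $Z_i$ is uniform on its cell up to a factor $1+O_\prec(\Delta')$. So is that of $Z_i'$, which is an independent rotation of $Z_i$. The likelihood ratio of $Z'$ to $Z$ thus has second moment at most $\exp\{O_\prec(n\Delta'^2)\}$. By Cauchy–Schwarz, $S(Z')$ concentrates around the same median, and

$$S(Z')-S(Z)\prec\{V(1+n\Delta'^2)\}^{1/2}\prec n^\eta\sqrt m\,(n^{-1/9}+n^{-5c/8}).$$

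This proves the claim.

*Step 2: a candidate density.* Write $\log\hat f=\psi+\psi_\infty$, where $\psi(s)=\log\hat f(|s|\wedge R)$. Fix $0<s_1<s_2$ with $f_0(s_1)>f_0(s_2)$. Let $\tau_l$ be the jump points of $\psi$ in $[s_1,s_2]$, and let $p_l>0$ be the jump sizes. By Lemma A.1, $\sum_lp_l\asymp1$.

Define

$$N(\tau,t)=\#\{i:\tau-t<|\tilde Z_i|\le\tau\},\qquad Y(\tau)=\max_{0\le t\le\Delta/4}\{2ntf_0(\tau)-N(\tau,t)\}.$$

Obtain the even function $\tilde\psi$ from $\psi$ by moving each jump $\tau_l$ inward by a maximizing $t$. Put

$$\tilde f(s)=\exp\{\tilde\psi(s)+\psi_\infty((|s|-4\Delta')_+)\}.$$

No jump has moved by more than $4\varepsilon$, so $\tilde f\in\mathcal B$ by Lemma A.1. The dilation of the tail adds $8n\Delta'\hat f(R)$ to $n\int\tilde f$, which is negligible. It ensures that

$$\psi_\infty((|Z_i'|-4\Delta')_+)\ge\max_j\psi_\infty(e_{ij}).$$

Where $\tilde\psi\ne\psi$, we have $e^\psi-e^{\tilde\psi}=f_0\,(\psi-\tilde\psi)\{1+O_\prec(\varepsilon)\}$. Insert $\tilde f$ into $S(Z')$ and use Step 1. Up to a negligible term,

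$$pl_n(\bar\theta)-pl_n(\theta)\ge A_1+A_2+\sum_lp_lY(\tau_l),\tag{A.16}$$

where

$$A_1=\sum_i\Big\{\psi(\tilde Z_i)-\log\sum_j\delta_{ij}e^{\psi(e_{ij})}\Big\},\qquad A_2=\sum_i\{\tilde\psi(Z_i')-\tilde\psi(\tilde Z_i)\}.$$

The left side of (A.16) depends only on the data, and the right side is $O(n\log n)$ on the event of Lemma A.1. By Markov's inequality, the conditional probability that (A.16) fails is $O_\prec(n^{-C})$ for every $C$. So we may replace the right side by its conditional expectation given the data.

*Step 3: $A_1$ and $A_2$ are negligible on average.* The conditional expectation of $A_1$ is minus a sum of Jensen gaps. Each is at most the squared oscillation of $\psi$ on $[Z_i-\Delta/2,Z_i+\Delta/2]$. As in (A.15), their sum is $O_\prec(\varepsilon m+\varepsilon^{2/3})$, which is negligible.

In $A_2$ we may treat all observations as moved, since $\tilde\psi$ is constant beyond $R$. The function $\tilde\psi$ does not depend on the offset. Under the random offset, $Z_i'=\tilde Z_i+\Delta'\operatorname{sign}(t_{J_i})$ with probability $|t_{J_i}|/\Delta'$, and $Z_i'=\tilde Z_i$ otherwise. The average of $A_2$ over the offset is therefore $\int U\,d\tilde\psi$, where

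$$U(s)=\sum_i\frac{t_{J_i}}{\Delta'}\,1\{s\text{ lies between }\tilde Z_i\text{ and }\tilde Z_i+\Delta'\operatorname{sign}(t_{J_i})\}.$$

Endpoints are counted according to the one-sided continuity of $\tilde\psi$. The counting bound, applied to each label, gives

$$U(s)=nE(t_{J_1})f_0(s)+O_\prec\{\varepsilon m+(m/K)^{1/2}\}.$$

Since $f_0$ and $\tilde\psi$ are even, $\int f_0\,d\tilde\psi=0$. The variation of $\tilde\psi$ is $O(\log n)$, so the remaining term is negligible.

*Step 4: the gain.* It remains to show that, outside an event of probability $n^{-C}$,

$$E\{Y(\tau)\mid\text{data}\}\ge c_1n^{-2\eta}\sqrt m\qquad\text{for all }\tau\in[s_1,s_2],\tag{A.17}$$

where $c_1>0$ may depend on $C$ and $\eta$.

Given the data, $N(\tau,t)$ is a sum of independent Bernoulli variables with mean

$$\bar N(\tau,t)=\sum_{i,j}\delta_{ij}1\{\tau-t<|e_{ij}|\le\tau\}.$$

The residuals of one observation span a distance $\Delta>t$. So each success probability is at most $1-\delta_*$.

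Suppose first that $m\le n^{2\eta}$, and take $t=n^{-1-\eta}$. By a union bound, outside an event of probability $n^{-C}$, every interval of length $t$ contains at most $C_1=C_1(C,\eta)$ of the $|e_{ij}|$. Then $N(\tau,t)=0$ with conditional probability at least $\delta_*^{C_1}$, which proves (A.17).

Now suppose that $m>n^{2\eta}$. Use the lengths $h_v=4^{-v}\Delta$ for $1\le v\le v_*=\lfloor\eta\log_4n\rfloor$. They satisfy $nh_v\ge n^\eta$.

Fix $\tau$ and $j$. Let $\xi_{jv}$ be the centred $\delta_{ij}$-weighted count of the $|e_{ij}|$ in $(\tau-h_v,\tau-h_{v+1}]$, divided by $(nh_v)^{1/2}$, with the convention $h_{v_*+1}=0$. Under Poissonization these variables are independent over $v$, and $E\exp|\xi_{jv}|$ is bounded. Chernoff's bound gives $\sum_v|\xi_{jv}|\le C_1v_*$, except with a probability that a large $C_1$ makes smaller than any given power of $1/n$.

Moreover,

$$\frac{|\bar N(\tau,h_v)-E\bar N(\tau,h_v)|}{(nh_v)^{1/2}}\le\sum_j\sum_{v'\ge v}2^{v-v'}|\xi_{jv'}| .$$

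The average of the right side over $v$ is at most $2kC_1$. Also $E\bar N(\tau,h_v)=2nh_vf_0(\tau)\{1+O_\prec(\varepsilon)\}$, and $\varepsilon\sqrt m\le2n^{-c/2}$. Hence some $v$ satisfies

$$|\bar N(\tau,h_v)-2nh_vf_0(\tau)|\le C_2(nh_v)^{1/2}.$$

Take a union bound over a grid of $\tau$ of mesh $1/n$. Intervals of length $1/n$ contain $O_\prec(1)$ residuals, so the statement extends to all $\tau\in[s_1,s_2]$.

For this $v$, the conditional variance of $N(\tau,h_v)$ lies between $\delta_*\bar N$ and $\bar N$. It is thus of order $nh_v\to\infty$. The Berry–Esseen theorem gives

$$E\big[\{2nh_vf_0(\tau)-N(\tau,h_v)\}_+\mid\text{data}\big]\ge c_1(nh_v)^{1/2}\ge c_1n^{-\eta/2}\sqrt m .$$

This proves (A.17). Since $\sum_lp_l\asymp1$ and $2\eta<c/8$, the gain in (A.16) dominates all negligible terms. ∎

### A.7 Proof of Theorem 3

For some $\eta_0>0$ and all large $n$, we have $\|b_n\|_*\le1-\eta_0$. The criterion (A.14), with $b_n$ in place of $b$, then exceeds its value at $a=0$ by at least

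$$\eta_0\{\mathcal I\|w_{a,\zeta}\|^2/2+\pi_\zeta(a)\}\ge c_1\rho(a).$$

By Theorem 1 and Lemma 2, there is $c>0$ such that, with probability tending to one, every maximizer lies in $\mathcal N_n$ and has $\rho(\hat\alpha)\le n^{-1/3-c}$.

For $\mathcal F_\kappa$, Lemma 3 rules out $\rho(\hat\alpha)>0$. The two maxima in $T_n$ then coincide, which proves (i).

For $\mathcal F^B$, let $\bar\theta\in\Theta_0$ be the homogeneous parameter associated with $\hat\theta_n$. Fix any $\kappa\in[1/6,1/3)$ and $\eta>0$. Lemmas 3 and A.2 give, with probability tending to one,

$$0\le T_n/2\le pl_n(\hat\theta_n)-pl_n(\bar\theta)\le n^{1/3-\kappa+\eta}-n^{-\eta}\{n\rho(\hat\alpha)\}^{1/2}\,1\{n\rho(\hat\alpha)\ge1\}.$$

Since $\kappa$ may be arbitrarily close to $1/3$ and $\eta$ is arbitrary, (ii) follows. ∎
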